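\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\mH}{\mathcal H}
\newcommand{\mN}{\mathcal N}
\newcommand{\mW}{\mathcal W}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\Listd}[2]{\textnormal{\textsf{$(#1,#2)$-List}}}

\begin{document}

\title{Zero-Error Reductions and the\\ Exact Ambiguity of a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wullschleger showed that one number, the \emph{ambiguity}, decides which
point-to-point zero-error channel can simulate which. We extend this to
finite channels with any number of terminals, used interactively by
players of whom some may be corrupted. Provided that the target
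constrains the output of each player separately, one network simulates
another exactly when every \emph{stable configuration} of the first is
stable for the second, and this is decidable. In particular, we obtain
the exact ambiguity between two honest players in any finite network.

For a graph of point-to-point channels, the ambiguity was claimed to be
that of the parallel concatenation of its paths. We show that this value
is only an upper bound. If nothing is corrupted and the bound is $D$, we
determine the least possible ambiguity exactly; it is
$\Theta(D^{0.7878\ldots})$. Under general corruption structures, the
bound can be arbitrarily large while the ambiguity is $2$, and deciding
whether the ambiguity reaches a given number is NEXP-complete.
\end{abstract}

\section{Introduction}

Communication without any error was first studied by Shannon
\cite{shannon}. A channel in which every two inputs can be confused
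cannot transmit even one bit in this sense. Elias \cite{elias} allowed
the receiver to output a list of $L$ candidates, and showed that a
positive rate is then possible exactly when some $L+1$ inputs have no
common output.

Wullschleger \cite{wull} called the least such $L$ the \emph{ambiguity}
$A(\mW)$ of the channel $\mW$. His main theorem says that each channel is
equivalent to a list channel. Hence $\mW$ simulates $\mW'$, with or
without feedback, if and only if $A(\mW)\le A(\mW')$. He also found the
ambiguity of serial concatenations, and of parallel concatenations under
a general adversary structure in the sense of \cite{hm}. For other
networks, he argued that one may replace the graph by the parallel
concatenation of all its paths.

Other work on networks concerns unique decoding. Exact transmission over
perfect links with corrupted players was characterized in
\cite{dolev,kgsr}. Capacities of adversarial networks are studied in
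\cite{rk,bkr}, and \cite{bkr} shows that intermediate players may have to
decode in order to reach the one-shot capacity. Conditions for a positive
rate with vanishing error are given in \cite{kk}. We know of no work
after \cite{wull} that determines the least list size in a general
network.

The first part of this paper extends Wullschleger's theorem from channels
to networks. The resource may be any finite multi-terminal channel, such
as a relay, two-way or multiple-access channel, with any corruption
structure. The target may be any network of \emph{finite order}. This
includes every graph of point-to-point channels and every task with a
single receiver. Theorem~\ref{main} gives a finite criterion for the
existence of a simulation. Theorem~\ref{amb} derives from it the exact
ambiguity between two honest players, and shows that this list size, when
finite, is attained at a positive rate.

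The second part treats graphs of point-to-point channels. The formulas of
\cite{wull} for serial and parallel concatenation are special cases of
ours, but the reduction to paths turns out to be false, already for four
honest players. Theorem~\ref{honest} determines its exact worst case when
nothing is corrupted. With corruption its error is unbounded
(Theorem~\ref{gap}), and computing the true value is NEXP-hard
(Theorem~\ref{nexp}). So no efficient translation into an integer program
can repair it.

Some of our tools are classical. Configurations are the
indistinguishability structures of distributed computing \cite{halpern},
and the adversary who maintains several executions at once appears in
\cite{flm,wull}. Finite order is the analogue of finite duality in
constraint satisfaction. Our protocol combines universal families of
functions \cite{ks} with the stopping argument for partition refinement
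that is familiar from the minimization of automata.

\section{Definitions}

All alphabets are finite and non-empty. The first definition is from
\cite{wull}.

\begin{definition}
A \emph{zero-error channel} $\mW$ from $\mX$ to $\mY$ assigns to each
$x\in\mX$ a non-empty set $\mW(x)\subseteq\mY$ of possible outputs. Its
\emph{ambiguity} $A(\mW)$ is the largest $a$ such that
$\mW(x_1)\cap\dots\cap\mW(x_a)\ne\emptyset$ for all $x_1,\dots,x_a$. It is
$\infty$ if all inputs have a common output.
\end{definition}

For $a<d$, the channel $\Listd{a}{d}$ takes $x\in\{1,\dots,d\}$ and
outputs any $a$-element subset that contains $x$. Its ambiguity is $a$.

We fix a set $V$ of $n$ players and a finite non-empty set $\mH$ of
\emph{scenarios}. Each scenario $h$ has a non-empty set $V_h\subseteq V$
of honest players.

\begin{definition}
A \emph{network} $\mN$ consists of alphabets $\mX_v,\mY_v$ for each
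player $v$ and, for each $h\in\mH$, a zero-error channel $\mW_h$ from
$\prod_{v\in V_h}\mX_v$ to $\prod_{v\in V_h}\mY_v$. We write
$q=\prod_{v\in V}|\mX_v|$.
\end{definition}

The corrupted players are absorbed into $\mW_h$: an output is possible if
some choice of their inputs makes it possible.

\begin{definition}
A \emph{protocol} over $\mN$ has a fixed number of steps. In an
\emph{execution}, the adversary fixes a scenario $h$, which is not
announced, and an initial input for each honest player. The \emph{view}
of an honest player consists of its initial input and the outputs it has
received. In each step, every honest player chooses an input to $\mW_h$
as a function of its view, and the adversary chooses a possible output
vector. At the end, every honest player computes a final output from its
view.

Let $\mN'$ be a network with the same players and scenarios. We write
$\mN\to\mN'$ if there is a protocol over $\mN$ whose final outputs lie in
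$\mW'_h(x')$ in every execution with scenario $h$ and initial inputs
$x'$.
\end{definition}

Random coins would not help, as the protocol would have to succeed for
each of their values. The networks of \cite{wull} are of the following
kind.

\begin{definition}
A \emph{graph network} is a finite directed multigraph $(V,E)$ with a
zero-error channel $\mW_e$ on each edge $e$. Each scenario $h$ has a set
$E_h$ of honest edges, all of whose ends are in $V_h$. In each step a
player inputs a symbol on every outgoing edge and receives a symbol on
every incoming edge. The output on $e$ obeys $\mW_e$ if $e\in E_h$, and
is arbitrary otherwise.
\end{definition}

Cycles are allowed. If $E_h$ always consists of all edges between players
of $V_h$, we say that \emph{only players are corrupted}.

\section{Reduction of Networks}

For a single channel, it is enough to count how many inputs the receiver
can confuse. In a network we have to record what each player confuses.

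\begin{definition}
A \emph{configuration} consists of a finite set $\Omega$ of
\emph{worlds}, a scenario $h(\omega)$ for each world, and for each player
$v$ a partition of $\Omega_v=\{\omega : v\in V_{h(\omega)}\}$ into
\emph{$v$-classes}.

An \emph{input assignment} for $\mN$ is a family $x$ of functions
$x_v:\Omega_v\to\mX_v$, each constant on the $v$-classes. An
\emph{answer} to $x$ is a family $y$ of functions $y_v:\Omega_v\to\mY_v$,
each constant on the $v$-classes, such that
\[ y(\omega)\in\mW_{h(\omega)}(x(\omega))
   \qquad\text{for all }\omega\in\Omega. \]
The configuration is \emph{stable} for $\mN$ if every input assignment
has an answer.
\end{definition}

We restrict a configuration to a subset of its worlds by intersecting all
classes with that subset.

\begin{lemma}\label{restrict}
Every restriction of a stable configuration is stable.
\end{lemma}

\begin{proof}
Extend an input assignment to the whole configuration, with arbitrary
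values on the classes that miss the subset. Take an answer and restrict
it.
\end{proof}

\begin{definition}
A network has \emph{order at most $k$}, where $k\ge1$, if every input
assignment without an answer, on any configuration, has a restriction to
at most $k$ worlds without an answer. A network is \emph{uncoupled} if
each set $\mW_h(x)$ is a product $\prod_{v\in V_h}\mW_{h,v}(x)$.
\end{definition}

The factors may depend on the inputs of all honest players. Graph
networks are uncoupled, and so is every network in which only one player
has more than one output symbol.

\begin{lemma}\label{order}
An uncoupled network has order at most $\max_v|\mY_v|$.
\end{lemma}

\begin{proof}
Outputs can be chosen independently for the different classes. So if $x$
has no answer, there are a player $v$ and a $v$-class $K$ with
$\bigcap_{\omega\in K}\mW_{h(\omega),v}(x(\omega))=\emptyset$. For each
symbol of $\mY_v$, keep one world of $K$ that excludes it.
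\end{proof}

The next lemma is the usual random construction of universal families
\cite{ks}.

\begin{lemma}\label{universal}
Let $S_v$, $v\in V$, be finite non-empty sets and let $S=\prod_v|S_v|$.
There is a list of $\ell=\lfloor kq^k\ln(qS)\rfloor+1$ tuples
$(f_v)_{v\in V}$ of functions $f_v:S_v\to\mX_v$ with the following
property. Whenever the values of each $f_v$ are prescribed on at most $k$
points, some tuple of the list takes all the prescribed values.
\end{lemma}

\begin{proof}
We may assume that at least one value is prescribed for each $v$. Then
there are at most $(qS)^k$ prescriptions. A uniformly random tuple
satisfies each with probability at least $q^{-k}$. So $\ell$ independent
tuples fail with probability at most $(qS)^k\exp(-\ell q^{-k})<1$.
\end{proof}

We can now show that the stable configurations play the same role for
networks as the ambiguity does for channels.

\begin{theorem}\label{main}
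Let $\mN$ and $\mN'$ be networks with the same players and scenarios, and
let $\mN'$ have order at most $k$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mN\to\mN'$.
\item[(b)] Every configuration that is stable for $\mN$ is stable for
  $\mN'$.
\item[(c)] Every configuration with at most $k$ worlds that is stable for
  $\mN$ is stable for $\mN'$.
\end{enumerate}
If they hold and all input alphabets of $\mN'$ have size at most $d$,
where $d\ge2$, then $C\ln d$ steps suffice. The constant $C$ depends only
on $\mN$ and $k$.
\end{theorem}

\begin{proof}
Assume (a). Take a configuration that is stable for $\mN$, and an input
assignment $x'$ for $\mN'$. We run one execution for each world $\omega$,
with scenario $h(\omega)$ and initial inputs $x'(\omega)$, and keep the
view of each player $v$ constant on the $v$-classes. This holds at the
start. If it holds before a step, the inputs of that step form an input
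assignment for $\mN$. The adversary delivers an answer, and it holds
again. The final outputs are therefore constant on classes, and they form
an answer to $x'$. This proves (b), which implies (c).

Assume (c). Our protocol has $nk$ phases. Suppose that $T$ steps precede
a phase, and apply Lemma~\ref{universal} to the sets
$S_v=\mX'_v\times\mY_v^T$ of views. The phase has one step for each tuple
$(f_v)$ of the list. In that step, player $v$ inputs the value of $f_v$
on the view it had \emph{at the start of the phase}. The length of the
phase is at most
\[ 1+kq^k\Big(\ln q+n\ln d+T\sum_v\ln|\mY_v|\Big). \]
Thus each phase multiplies $T+\ln d$ by at most a constant depending on
$\mN$ and $k$. This gives the bound on the number of steps.

We still have to define the final outputs. Let $\Omega^*$ be the finite
set of all executions. For $0\le j\le nk$, let $P^j$ be the family of
partitions in which two executions share a $v$-class if $v$ is honest in
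both and has the same view after $j$ phases. Then $P^{j+1}$ refines
$P^j$. The initial inputs $x'$ form an input assignment for $\mN'$ on
each configuration $(\Omega^*,P^j)$. An answer to $x'$ on
$(\Omega^*,P^{nk})$ is precisely a correct rule for computing the final
outputs from the final views.

Suppose that there is no such answer. Since $\mN'$ has order at most $k$,
there is none on some set $\Omega\subseteq\Omega^*$ with
$1\le|\Omega|\le k$. Restrict all partitions to $\Omega$. The total
number of classes of $P^j$, summed over the players, is now between $1$
and $nk$, and it does not decrease with $j$. Hence $P^j=P^{j+1}$ on
$\Omega$ for some $j<nk$.

The configuration $(\Omega,P^j)$ is stable for $\mN$. Indeed, an input
assignment $x$ on it prescribes inputs for at most $k$ views of each
player. By Lemma~\ref{universal}, phase $j+1$ has a step in which the
input vector is $x(\omega)$ in every execution $\omega\in\Omega$. The
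outputs of this step are constant on the classes of $P^{j+1}=P^j$, so
they form an answer to $x$.

By (c), the assignment $x'$ has an answer on $(\Omega,P^j)$. It remains
an answer for the finer partitions $P^{nk}$, which contradicts the choice
of $\Omega$.
\end{proof}

Condition (c) is a finite check, so Lemma~\ref{order} gives the
following.

\begin{corollary}
For arbitrary $\mN$ and uncoupled $\mN'$, it is decidable whether
$\mN\to\mN'$. Two uncoupled networks simulate each other if and only if
they have the same stable configurations.
\end{corollary}

Without a hypothesis on the target, (b) does not imply (a). Let two
players send each other one bit per step, and let the adversary erase at
most one of the two bits. The target is to agree on one of two input
bits, which is impossible \cite{sw}. Given a stable configuration, join
two classes if they share a world. Suppose that two joined classes both
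have a further neighbour. Give these two the input $0$ and all other
classes the input $1$. Both must then receive an erasure, which is
forbidden in their common world. So every component of the graph is a
star. All classes of a star can output the input of its centre, and (b)
holds.

\section{The Ambiguity of a Network}

From now on we fix a sender $s$ and a receiver $r\ne s$ who are honest in
every scenario. A channel $\mW$ from $s$ to $r$ is regarded as a graph
network with a single edge, which is always honest. For an edge $e$ of a
graph network, let $\Omega_e=\{\omega : e\in E_{h(\omega)}\}$.

\begin{lemma}\label{edges}
A configuration is stable for a graph network if and only if, for every
edge $e$ from $u$ to $v$ and every $v$-class $K$,
\begin{equation}\label{cond}
 K\cap\Omega_e\ \text{ meets at most $A(\mW_e)$ of the $u$-classes.}
\end{equation}
\end{lemma}

\begin{proof}
If \eqref{cond} holds, the worlds of $K\cap\Omega_e$ carry at most
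$A(\mW_e)$ different inputs on $e$. These have a common output, which we
deliver on $e$ in all worlds of $K$. Doing this for all $e$ and $K$ gives
an answer. If $K\cap\Omega_e$ meets $A(\mW_e)+1$ of the $u$-classes, give
these classes inputs on $e$ that have no common output. Then there is no
answer.
\end{proof}

\begin{definition}
A configuration is \emph{confusing} if it has only one $r$-class and all
its $s$-classes are singletons. The \emph{ambiguity} $A(\mN)$ is the
supremum of the number of worlds in a confusing configuration that is
stable for $\mN$.
\end{definition}

\begin{theorem}\label{amb}
For every network $\mN$ and every channel $\mW$ from $s$ to $r$,
\[ \mN\to\mW \quad\text{if and only if}\quad A(\mN)\le A(\mW). \]
If $a=A(\mN)$ is finite, then $a\le|\mH|\,n!\,q^n$, and $\mN$ simulates
$\Listd{a}{d}$ in $O(\log d)$ steps. In particular, $A(\mN)$ is
computable.
\end{theorem}

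\begin{proof}
By Theorem~\ref{main} and Lemmas~\ref{order} and~\ref{edges}, we have
$\mN\to\mW$ exactly when, in every configuration stable for $\mN$, each
$r$-class meets at most $A(\mW)$ of the $s$-classes. For confusing
configurations, this says that $A(\mN)\le A(\mW)$. Conversely, suppose
that an $r$-class meets $m$ of the $s$-classes, and keep one world from
each intersection. By Lemma~\ref{restrict} we get a stable confusing
configuration, so $m\le A(\mN)$. This proves the equivalence.

An input assignment for $\Listd{a}{d}$ has no answer exactly when some
$r$-class carries $a+1$ different inputs. So this channel has order at
most $a+1$ for every $d$, and Theorem~\ref{main} bounds the number of
steps.

For the bound on $a$, we use the sunflower lemma \cite{er}: among more
than $m!\,q^m$ distinct sets of size $m$, there are $q+1$ whose pairwise
intersections are all equal. Suppose that a stable confusing
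configuration has more than $|\mH|\,n!\,q^n$ worlds. More than $n!\,q^n$
of them have the same scenario $h$. Represent each of these by the set of
pairs $(v,K)$ with $v\in V_h$ and $K$ its $v$-class. The sets are
distinct, because the $s$-classes are singletons. We obtain $q+1$ worlds
on which every honest player has either one class or only singleton
classes. Let $U$ be the set of players of the second kind. Then $s\in U$
and $r\notin U$.

Now take any number of worlds with scenario $h$, with singleton classes
for the players in $U$ and one class for each player in $V_h\setminus U$.
An input assignment uses at most $q$ different input vectors, and they
agree outside $U$. Place all these vectors, with repetitions, on the
$q+1$ worlds above, and take an answer there (Lemma~\ref{restrict}). Give
each new world the output vector of one of the $q+1$ worlds with the same
input. These outputs agree outside $U$, so they form an answer. Hence
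$A(\mN)=\infty$.

To compute $A(\mN)$, it therefore suffices to examine the configurations
with at most $|\mH|\,n!\,q^n+1$ worlds.
\end{proof}

The order $\log d$ is optimal. After $T$ steps the receiver has at most
$|\mY_r|^T$ views, so $d\le a|\mY_r|^T$.

\begin{corollary}\label{formula}
The ambiguity of a graph network is the supremum of the number of worlds
in a confusing configuration that satisfies \eqref{cond}. It depends on
the channels only through their ambiguities, and it does not change when
edges into $s$ or out of $r$ are added.
\end{corollary}

For one edge, with or without an edge back, we recover the main theorem
of \cite{wull}. For parallel edges from $s$ to $r$, a confusing
configuration is determined by the number of worlds of each scenario, and
\eqref{cond} becomes the integer program of \cite[Theorem~2]{wull}.

\section{Networks of Point-to-Point Channels}

For a graph network, let $B(\mN)$ be the supremum of $\sum_h m_h$ over
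all non-negative integers $m_h$ such that
\begin{equation}\label{paths}
 \sum_{h:\,P\subseteq E_h}m_h\ \le\ \prod_{e\in P}A(\mW_e)
 \qquad\text{for every path $P$ from $s$ to $r$.}
\end{equation}
This is the value that the reduction to paths in \cite[Section~4]{wull}
assigns to $\mN$. In a stable confusing configuration, consider the
worlds in which all of $P$ is honest, and apply \eqref{cond} along $P$
from $r$ back to $s$. This shows that the numbers of worlds of each
scenario satisfy \eqref{paths}. Hence
\[ A(\mN)\le B(\mN). \]

Equality can fail without any corruption. Take edges $s\to u$ and
$v\to r$ of ambiguity $2$, edges $s\to v$ and $u\to r$ of ambiguity $3$,
and an edge $v\to u$ of ambiguity $1$. Then $B(\mN)=6$. Let $v$ send its
list $L$ of three candidates to $u$ and to $r$. Let $u$, whose own list
$L'$ has two candidates, send the pair $(L,L\cap L')$ to $r$. The
receiver has two candidates for $L$ and three for the pair. One of the
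two triples occurs in at most one of the pairs, so at most $3+2=5$
messages remain.

Iterating this example gives the exact worst case. Define
\[ F(1)=1,\qquad F(j)=F(\lceil j/2\rceil)+F(\lceil j/3\rceil)
   \quad(j\ge2), \]
and let $\gamma=0.7878\ldots$ be the solution of
$2^{-\gamma}+3^{-\gamma}=1$. For a word $w$ over $\{2,3\}$, let $\pi(w)$
be the product of its letters, which is $1$ for the empty word. For real
$x\ge0$, let $R(x)$ be the set of words with product at least $x$ whose
proper prefixes all have product less than $x$.

\begin{lemma}\label{tree}
We have $|R(x)|=F(\lceil x\rceil)$ for $x>0$. For all integers $j\ge1$,
we have $F(j)\le j$ and $j^\gamma\le F(j)\le(3j)^\gamma$.
\end{lemma}

\begin{proof}
Products are integers, so $R(x)=R(\lceil x\rceil)$. For $x\le1$, the set
$R(x)$ contains only the empty word. For $x>1$, it consists of the words
$2w$ with $w\in R(x/2)$ and $3w$ with $w\in R(x/3)$. By induction this
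gives the first claim, and also $\sum_{w\in R(j)}\pi(w)^{-\gamma}=1$.
Since $j\le\pi(w)<3j$ on $R(j)$, the last claim follows. Finally, the
first six values of $F$ are $1,2,3,4,5,5$, and for $j\ge7$ induction
gives $F(j)\le(j+1)/2+(j+2)/3\le j$.
\end{proof}

\begin{theorem}\label{honest}
Let $\mN$ be a graph network in which all players and edges are always
honest. Let $D=B(\mN)$, the least product of ambiguities along a path
from $s$ to $r$, be finite. Then
\[ F(D)\le A(\mN)\le D. \]
For every $D$, each of the two bounds is attained by some such network.
\end{theorem}

\begin{proof}
The upper bound was shown above, and a single edge attains it.

For the lower bound, let $\delta(v)$ be the least product along a path
from $s$ to $v$, with $\delta(s)=1$. Put $x_v=D/\delta(v)$, and $x_v=0$
if there is no path with a finite product. The worlds are the words of
$R(D)$. Since $x_v\le D$, each world has exactly one prefix in $R(x_v)$,
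its \emph{$v$-prefix}. Two worlds share a $v$-class if their $v$-prefixes
are equal. This configuration is confusing, because $x_s=D$ and $x_r=1$.

Consider an edge from $u$ to $v$ of finite ambiguity $a$, so that
$x_u\le ax_v$. Take a $v$-class with prefix $p$. If $\pi(p)\ge x_u$, then
$p$ determines the $u$-prefix, and the class meets only one $u$-class.
Otherwise its $u$-prefixes have the form $pw$ with $w\in R(x_u/\pi(p))$.
Since $\pi(p)\ge x_v$, we have $x_u/\pi(p)\le a$, and by Lemma~\ref{tree}
there are at most $a$ such words. Thus \eqref{cond} holds, and
$A(\mN)\ge|R(D)|=F(D)$.

To attain the lower bound for $D\ge2$, take players $1,\dots,D$ with
$s=1$ and $r=D$. For all $i\ne j$, take an edge from $i$ to $j$ of
ambiguity $\lceil j/i\rceil$. Every path from $s$ to $r$ has product at
least $D$, and the direct edge has ambiguity $D$. We show by induction
that in a stable confusing configuration every $j$-class $K$ has at most
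$F(j)$ worlds. This is clear for $j=1$.

For $j\ge2$, let $i=\lceil j/2\rceil$ and $i'=\lceil j/3\rceil$. By
\eqref{cond}, $K$ meets at most two $i$-classes and at most three
$i'$-classes. Every $i'$-class lies in an $i$-class, since either $i=i'$
or the edge from $i$ to $i'$ has ambiguity $1$. If $K$ meets only one
$i$-class, then $|K|\le F(i)$. Otherwise the $i$-classes cut $K$ into two
parts, and no $i'$-class meets both. One of the parts then lies in a
single $i'$-class, so $|K|\le F(i)+F(i')=F(j)$.
\end{proof}

We now allow corruption. We write $[u,v,a,C]$ for an edge from $u$ to $v$
that has ambiguity $a$ and is honest exactly in the scenarios of
$C\subseteq\mH$. Corrupted edges of this kind can be traded for corrupted
players.

\begin{lemma}\label{subdivide}
Let $u$ and $v$ be always honest. Replace an edge $e=[u,v,2^l,C]$ by a
path $u,w_0,\dots,w_l,v$ whose new players and edges are honest exactly
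in $C$. Give its first and last edge ambiguity $1$, and the other edges
ambiguity $2$. Then $A(\mN)$ and $B(\mN)$ do not change.
\end{lemma}

\begin{proof}
The inequalities \eqref{paths} stay the same, and \eqref{cond} for the
new edges implies \eqref{cond} for $e$. Conversely, assume \eqref{cond}
for $e$. For each $v$-class $K$, label the $u$-classes that meet
$K\cap\Omega_e$ by distinct strings of $l$ bits. Let two worlds of
$\Omega_e$ share a $w_i$-class if they share a $v$-class and their labels
agree in the first $l-i$ bits. Then \eqref{cond} holds along the path.
\end{proof}

With corruption, $B(\mN)$ is not bounded by any function of $A(\mN)$.

\begin{theorem}\label{gap}
For every $m\ge2$ there is an acyclic graph network with $A(\mN)=2$ and
$B(\mN)=m$, in which all edges have ambiguity $1$ and only players are
corrupted.
\end{theorem}

\begin{proof}
By Lemma~\ref{subdivide}, we may corrupt edges instead. Take the
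scenarios $1,\dots,m$, honest players $s,r,u_1,\dots,u_m$, and the edges
\[ [s,u_i,1,\mH\setminus\{i\}]\ \text{ for all $i$},\qquad
   [u_i,r,1,\{i,j\}]\ \text{ for all $i\ne j$}. \]
Each path is honest in exactly one scenario, and each scenario has an
honest path. So $B(\mN)=m$, and a stable confusing configuration has at
most one world of each scenario.

Suppose that it has worlds of three scenarios $i,j,l$. The edges from
$u_i$ to $r$ force them into one $u_i$-class. The worlds of $j$ and $l$
then violate \eqref{cond} on the edge from $s$ to $u_i$. So
$A(\mN)\le2$. For equality, take one world of scenario $1$ and one of
scenario $2$, and let them share a $u_i$-class exactly for $i\in\{1,2\}$.
\end{proof}

Corollary~\ref{formula} involves configurations that may be exponentially
larger than the network. Our last theorem shows that this reflects the
complexity of the problem. A graph network is given by its graph, the
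ambiguities of its edges, and the list of all pairs $(V_h,E_h)$.

\begin{theorem}\label{nexp}
Given a graph network $\mN$ and an integer $N$ in binary, it is
NEXP-complete to decide whether $A(\mN)\ge N$. This holds even if the
graph is acyclic, all edges have ambiguity $1$ or $2$, and only players
are corrupted.
\end{theorem}

\begin{proof}
For membership, guess a confusing configuration with $N$ worlds and check
\eqref{cond}. By Lemma~\ref{restrict}, this decides the question.

For hardness, we use dependency quantified Boolean formulas. An instance
has universal variables $\xi_1,\dots,\xi_l$ with $l\ge1$, existential
variables $\eta_1,\dots,\eta_m$, sets
$D_j\subseteq\{\xi_1,\dots,\xi_l\}$, and a Boolean formula $\varphi$. It
is \emph{true} if each $\eta_j$ can be chosen as a function of the
variables in $D_j$ so that $\varphi$ holds for all $\xi\in\{0,1\}^l$.
Deciding this is NEXP-complete \cite{pra}. We may assume that $\varphi$
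is a conjunction of non-empty clauses with at most three literals, by
adding for each gate an existential variable that depends on all of
$\xi$. For each clause $c$, list all satisfying assignments of its
variables as $\sigma_{c,1},\dots,\sigma_{c,8}$, with repetitions if
necessary.

\emph{The network.} There are three kinds of scenarios $h$, each with a
quota $\mu(h)$:
\begin{itemize}
\item the scenarios $0$ and $1$, with quota $1$;
\item the scenarios $(i,b)$ for $1\le i\le l$ and $b\in\{0,1\}$, with
  quota $2^{i-1}$, which form the set $M$ of \emph{main} scenarios;
\item for each clause $c$, the scenarios $(c,1),\dots,(c,8)$, with quota
  $1$, which form the set $H_c$.
\end{itemize}
Let $N=\sum_h\mu(h)$. The players, all honest, are $s$, $r$, the
variables, the clauses, $g_1,\dots,g_l$ and $p_1,\dots,p_m$. Put $g_0=r$.
The edges are as follows.
\begin{enumerate}
\item For each scenario $h$: $[s,r,\mu(h),\{h\}]$.
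\item For each variable $z$: $[z,r,2,\mH]$ and $[s,z,1,\{0,1\}]$.
\item For each $(i,b)\in M$: $[\xi_i,r,1,\{(i,b),b\}]$ and
  $[s,g_{i-1},1,\{(i,b)\}]$.
\item For $1\le i\le l$: $[g_i,r,2^i,M]$, and $[\xi_j,g_i,1,M]$ for all
  $j\le i$.
\item For $1\le j\le m$: $[p_j,r,2^{|D_j|},M]$, and $[z,p_j,1,M]$ for all
  $z\in D_j\cup\{\eta_j\}$.
\item For each clause $c$: $[c,r,8,M\cup H_c]$ and $[s,c,1,H_c]$.
\item For each clause $c$ and each variable $z$ of $c$:
  $[z,c,1,M\cup H_c]$, and $[z,r,1,\{(c,t),\sigma_{c,t}(z)\}]$ for
  $1\le t\le8$.
\end{enumerate}
The graph is acyclic and all ambiguities are powers of two.
Lemma~\ref{subdivide} brings it into the required form in polynomial
time. We show that $A(\mN)\ge N$ exactly when the instance is true.

\emph{From a configuration to functions.} Take a stable confusing
configuration with $N$ worlds. By item~1, each scenario $h$ has exactly
$\mu(h)$ worlds. By item~2, each variable $z$ has exactly two classes,
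and they separate the worlds of the scenarios $0$ and $1$. Say that $z$
has the value $b$ in all worlds of the $z$-class that contains the world
of scenario $b$. By items~3 and~7, we have $\xi_i=b$ in the worlds of
scenario $(i,b)$, and the variables of $c$ have the values $\sigma_{c,t}$
in the world of scenario $(c,t)$.

We claim for $0\le i\le l$ that all $2^i$ values of
$(\xi_1,\dots,\xi_i)$ occur in main worlds, and that two main worlds
share a $g_i$-class exactly when they have the same value. This is clear
for $i=0$. Assume it for $i-1$. By item~3, the $2^{i-1}$ worlds of
scenario $(i,b)$ lie in distinct $g_{i-1}$-classes, so they take all
values of $(\xi_1,\dots,\xi_{i-1})$. They have $\xi_i=b$, so all $2^i$
values occur. By item~4, the main worlds meet at most $2^i$ of the
$g_i$-classes, and $(\xi_1,\dots,\xi_i)$ is constant on the main worlds
of each class. Each value therefore occupies exactly one class, which
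proves the claim.

In particular, all values of $D_j$ occur in main worlds. The same count,
with item~5, shows that main worlds that agree on $D_j$ share a
$p_j$-class, and therefore agree on $\eta_j$. Thus, on the main worlds,
$\eta_j$ is a function of $D_j$.

By item~6, the eight worlds of $H_c$ lie in distinct $c$-classes, and
every main world shares a $c$-class with one of them. By item~7, it
agrees with that world on the variables of $c$, so it satisfies $c$.
Since every $\xi\in\{0,1\}^l$ occurs in a main world, the instance is
true.

\emph{From functions to a configuration.} Suppose that the instance is
true. We create $\mu(h)$ worlds of each scenario $h$, and give the
variables values in them. In the world of scenario $b$, all variables
equal $b$. In the world of scenario $(c,t)$, we use $\sigma_{c,t}$ and
set the other variables to $0$. Scenario $(i,b)$ gets one world for each
$w\in\{0,1\}^{i-1}$, with $\xi=(w,b,0,\dots,0)$ and with the $\eta_j$
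computed by the given functions.

The $s$-classes are singletons, and there is one $r$-class. The classes
of a variable are given by its value, those of $g_i$ by
$(\xi_1,\dots,\xi_i)$, and those of $p_j$ by the values of $D_j$. A
clause $c$ has eight classes, of which the $t$-th contains the world of
scenario $(c,t)$. Each main world satisfies $c$, and we put it into a
class $t$ such that it agrees with $\sigma_{c,t}$. The remaining worlds
go into arbitrary $c$-classes.

Now \eqref{cond} holds on every edge. For an edge from $u$ into $r$, the
set $\Omega_e$ meets no more $u$-classes than allowed. For the other
edges out of $s$, the worlds of $\Omega_e$ lie in distinct classes of the
head. For the other edges out of a variable, that variable is constant on
each class of the head within $\Omega_e$. Hence $A(\mN)\ge N$.
\end{proof}

Deciding whether an integer linear program reaches a given value is in
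NP, and $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time
hierarchy theorem \cite{sfm}. The following therefore needs no complexity
assumption.

\begin{corollary}
No polynomial-time algorithm transforms every graph network into an
integer linear program whose optimum is the ambiguity of the network.
\end{corollary}

\end{document}
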